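# UNIFORM CONSISTENCY AND DIVERGENCE OF LEAST SQUARES NEURAL NETWORKS WITH ONE HIDDEN LAYER

Claude

*Autonomous unpublished manuscript*

*Norets (2012) states that least squares over weight-bounded networks with one hidden layer recovers every continuous regression function in the sup norm. I show that this is false and prove corrected versions. Errors are bounded and, unless stated otherwise, the design density on the unit cube lies between two positive constants. With $d\ge2$ inputs, all least squares networks diverge along a subsequence for a generic continuous function. This holds for every Lipschitz squashing activation, every width tending to infinity, and every weight bound tending to infinity more slowly than $n^{1/4}$. With one input, conditional error variance bounded away from zero, and very wide networks, the estimator is uniformly consistent for every continuous function. For any dimension and design, a slowly growing bound on the Hölder norm of the fit restores consistency. Without that bound, for logistic networks of suitable size and $d\ge2$, smoothness above $(d+1)/2$ gives uniform consistency away from the boundary, while smoothness below $d/2$ does not.*

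**Keywords** Artificial neural network; Least squares; Sieve estimation; Uniform consistency.

**JEL Classification** C13; C14; C45.

## 1. INTRODUCTION

Feedforward artificial neural networks (FFANNs) can stand in for functions that are expensive to compute. In dynamic discrete choice models, Norets (2012) fits one to the expected value function and uses it inside a posterior simulator. His justification requires the fit to converge uniformly, although the value function is only known to be continuous. The classical results of White (1990), Barron (1994), and Chen and White (1999) concern mean square error.

Theorem 1 of Norets (2012) is meant to close this gap. It asserts sup norm consistency of White's sieve estimator for every continuous function, by an extremum argument from Chen (2007). Such an argument needs the criterion to be separated from its minimum outside sup norm neighborhoods of the truth. The proof checks only that the minimizer is unique, and a tall, narrow spike changes the criterion very little.

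Later work obtains uniform convergence by changing the estimator. Imaizumi (2023) uses adversarial training and a pilot estimator. Schmidt-Hieber and Zamolodtchikov (2024) impose a Lipschitz constraint in one dimension, and Peng (2026a) develops this approach in all dimensions. Ding et al. (2026) constrain the smoothness of deep networks.

There are also negative results for ReLU networks. Ding et al. (2026) bound the uniform rate from below, Peng (2026a, Section 5.1) discusses inconsistency, and Peng (2026b, Theorem 3) exhibits an inconsistent minimizer of an adversarial criterion. These results do not say whether some choice of activation, width, and weight bound makes White's estimator uniformly consistent.

Theorem 1 below shows that no choice does when there are two or more inputs, the errors are bounded, the design density is bounded above and below, and the weight bound is $o(n^{1/4})$. The failure affects all minimizers, including those for noiseless data and arbitrarily slowly growing networks. I know of no earlier result of this generality. Since the original statement is false, it cannot literally be strengthened. Theorems 2–4 replace it.

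Section 2 defines the estimator and proves three lemmas. Section 3 establishes divergence. Section 4 gives conditions for consistency.

## 2. FEEDFORWARD ANN AND LEAST SQUARES

### 2.1. Definition of the Sieve Estimator

Let $X$ have law $\mu$ with support $\mathcal X\subset[0,1]^d$. The design is *regular* if $\mathcal X=[0,1]^d$ and $\mu$ has a density $p$ between two positive constants. The data $\{x^j,y^j\}_{j=1}^n$ are i.i.d. copies of $(X,Y)$, where
$$Y=F(X)+e,\qquad F\in C(\mathcal X),\qquad E(e\mid X)=0.$$
Throughout, $e$ is bounded and may be zero. The law of $(X,e)$ stays fixed when $F$ varies. I write $\|\cdot\|$ and $\|\cdot\|_B$ for the sup norms on $\mathcal X$ and $B$, and $\|\cdot\|_2$ for the norm of $L^2(\mu)$.

The activation $f$ is Lipschitz and squashing, so it is the distribution function of a random variable $Z$. A network is a function
$$g(x)=a_0+\sum_{k=1}^q a_kf(w_k\cdot x+b_k).$$
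Its *outer sum* is $\sum_{k\ge0}|a_k|$ and its *inner sum* is $\sum_k(|w_k|_1+|b_k|)$. Networks are dense in $C(\mathcal X)$ (Hornik et al., 1989, Theorem 2.4). Each neuron is a mixture of indicators of half-spaces, among which I count $\emptyset$ and $\mathbb R^d$:
$$f(w\cdot x+b)=E\,1\{w\cdot x+b\ge Z\}.\tag{1}$$

Let $T(q,\Delta)$ be the compact set of networks with $q$ neurons, outer sum at most $\Delta$, and inner sum at most $q\Delta$. The estimator $\hat F_n$ is any minimizer of
$$Q_n(g)=\frac1n\sum_{j=1}^n[y^j-g(x^j)]^2$$
over $T_n=T(q_n,\Delta_n)$. Norets uses strict inequalities. His class is dense in $T_n$, so any minimizer over it is also a minimizer over $T_n$. The basic growth condition is
$$q_n\to\infty,\qquad \Delta_n\to\infty,\qquad \Delta_n=o(n^{1/4}).\tag{2}$$
Norets assumes in addition that
$$\Delta_n^4q_n\log(\Delta_nq_n)=o(n).\tag{3}$$
I often drop the index $n$. Constants $C,c>0$ do not depend on $n$.

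### 2.2. Auxiliary Results

The first lemma collects standard mean square bounds. Write $g^M$ for $g$ truncated to $[-M,M]$.

**Lemma 1.** *Let $|Y|\le M$, $M,\Delta\ge1$, and $t\ge\max(q\Delta,3)$. The following hold simultaneously for all minimizers $\hat F$ and all $g\in T(q,\Delta)$ with $\|g\|\le M$. The constant depends only on $d$ and $f$.*

*(a) With probability at least $1-2/t$,*
$$\|\hat F^M-F\|_2\le\|g-F\|_2+CM\big(\sqrt{q\log t/n}+t^{-2}\big).$$

*(b) $\|\hat F^M-F\|_2^2\le\|g-F\|_2^2+V_n$, where $V_n\ge0$ and $EV_n\le CM\Delta/\sqrt n$.*

*Proof.* Truncation does not increase the loss, so $Q_n(\hat F^M)\le Q_n(g)$.

(a) For a truncated network $h$, put $D_h=(Y-h(X))^2-(Y-F(X))^2$. Then $ED_h=\|h-F\|_2^2$ and $|D_h|\le4M|h(X)-F(X)|$. Rounding the weights gives a $t^{-4}$-net in the sup norm with log cardinality at most $Cq\log t$.

Put $\rho=M(\sqrt{q\log t/n}+t^{-2})$. By Bernstein's inequality on the net, with the stated probability the sample mean of every $D_h$ is within $C(\rho\|h-F\|_2+\rho^2)$ of $ED_h$. Hence $a=\|\hat F^M-F\|_2$ and $b=\|g-F\|_2$ satisfy $a^2\le b^2+C\rho(a+b)+2C\rho^2$. This gives $a\le b+C'\rho$.

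(b) Half-spaces form a VC class, so (1) bounds the Rademacher complexity of $T(q,\Delta)$ by $C\Delta/\sqrt n$. The loss $(y-g^M(x))^2-y^2$ is $4M$-Lipschitz in $g(x)$ and vanishes at zero. Symmetrization and contraction bound the expected supremum of its centered sample mean by $CM\Delta/\sqrt n$. □

Let $[g]=\sup_{x\ne x'}|g(x)-g(x')|/|x-x'|^{1/2}$, with the supremum over $\mathcal X$.

**Lemma 2.** *Let $\eta>0$, $N\ge1$, and $|\xi|_1\le N$. Then $\cos(\xi\cdot x+\beta)$ is uniformly within $\eta$ of a network with at most $C_\eta N$ neurons, inner sum at most $C_\eta N^2$, and outer sum at most $3N$. It is also a limit of networks in the norm $\|\cdot\|+[\cdot]$.*

*Proof.* Let $\phi(s)=\cos(s+\beta)$ on $[-N,N]$, extended continuously by constants. Take an equally spaced grid $-N=s_0<\dots<s_J=N$ of mesh $\tau$, and put
$$G(s)=\phi(s_0)+\sum_{j=1}^J\big(\phi(s_j)-\phi(s_{j-1})\big)f\big(\lambda(s-s_j)\big).$$
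By (1), $G$ is within $\tau$ of $\phi_\lambda(s)=E\phi(s-Z/\lambda)$, which is within $E\min(2,|Z|/\lambda)$ of $\phi$. Choose $\lambda$ and $\tau$ according to $\eta$ and set $s=\xi\cdot x$. This proves the first claim.

For fixed $\lambda$, the Lipschitz constant of $G$ stays bounded as $\tau\to0$. That of $\phi_\lambda$ is at most 1. The second claim follows from $[u]^2\le2\|u\|\operatorname{Lip}(u)$. □

The last lemma rests on the fact that the Fourier transform of a windowed neuron is concentrated near a line. Eldan and Shamir (2016) used this fact to separate network depths.

**Lemma 3.** *Let $d\ge2$, $\Delta\ge1$, $g,h\in T(q,\Delta)$, $x_0\in\mathbb R^d$, $0<r\le1$, and $t\ge\max(q\Delta,3)$. Put*
$$u(z)=(g-h)(x_0+rz),\quad S=4\log t,\quad \chi(z)=e^{-S|z|^2},\quad I^2=\int_{|z|\le1}u^2,$$
*and $U(\xi)=(2\pi)^{-d}\int\chi(z)u(z)e^{-i\xi\cdot z}dz$. The constants below depend only on $d$.*

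*(a) For $1\le m\le t$, we have $\int_{|\xi|\le m}|U|\le C(qmS^{d-1})^{1/2}I+C/t$.*

*(b) If $f$ is logistic, then $|u(0)|\le C(q\Delta S^d)^{1/2}I+C/t$.*

*Proof.* Write $u=\sum_{k=0}^{2q}a_k\phi_k(v_k\cdot z)$ with unit vectors $v_k$ and $\sum|a_k|\le2\Delta$. Here $\phi_0=1$ and $\omega_0=0$, while $\phi_k(s)=f(\omega_ks+b_k)$ for $k\ge1$, with $\omega_k\ge0$ and $\sum\omega_k\le2q\Delta$.

In orthonormal coordinates $(\eta,\xi')$ with first axis $v_k$, the transform of $\chi\phi_k$ is $\psi_k(\eta)\gamma(\xi')$. The factor $\gamma$ is the density of $d-1$ independent $N(0,2S)$ variables, and $|\psi_k|\le1$. For numbers $m_k$ to be chosen, define
$$E_k=\{|\eta|\le m_k,\ |\xi'|_\infty\le2S\},\qquad E=\bigcup_kE_k.$$
The mass of $\gamma$ outside $\{|\xi'|_\infty\le2S\}$ is at most $2de^{-S}$. Since $|u|\le2\Delta$ everywhere, Cauchy–Schwarz and Plancherel give
$$\int_E|U|\le C\Big(S^{d-1}\sum_km_k\Big)^{1/2}(I+\Delta e^{-S}).\tag{4}$$

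(a) Take $m_k=m$. The set $\{|\xi|\le m\}\setminus E$ contributes at most $C\Delta me^{-S}$. Add (4) and use $e^{-S}=t^{-4}$.

(b) The logistic function is analytic and bounded by 1 for $|\operatorname{Im}s|\le1$. Shifting the contour by $\pm i/(1+\omega_k)$ gives
$$|\psi_k(\eta)|\le\exp\{S-|\eta|/(1+\omega_k)\}.$$
Take $m_k=2S(1+\omega_k)$. Then $\sum m_k\le CSq\Delta$, and the complement of $E$ contributes at most $C\Delta e^{-S}\max_km_k$. Now use (4) and $u(0)=\int U$. □

## 3. DIVERGENCE OF FFANN APPROXIMATIONS

### 3.1. Main Result

For a closed ball $B\subset\mathcal X$ and $M>0$, let $\pi_n(F)$ be the probability that *every* minimizer satisfies $\|\hat F_n\|_B>M$.

**Theorem 1.** *Let $d\ge2$, let the design be regular, and let $f$ be any Lipschitz squashing function. Let $(q_n,\Delta_n)$ be any sequence satisfying (2). Then for all $F$ in a dense $G_\delta$ subset of $C(\mathcal X)$,*
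$$\limsup_{n\to\infty}\pi_n(F)=1\quad\text{for every ball }B\subset\mathcal X\text{ and every }M.$$

*Proof.* The reduction is the category argument familiar from divergent Fourier series. Countably many pairs $(B,M)$ suffice, so fix one.

The event defining $\pi_n$ says that the minimum of $Q_n$ over $T_n\cap\{\|g\|_B\le M\}$ exceeds its minimum over $T_n$. Both minima are continuous in the data. By Fatou's lemma, $\pi_n$ is lower semicontinuous in $F$. The sets
$$\bigcup_{n\ge k}\{F:\pi_n(F)>1-1/k\}$$
are therefore open. By Baire's theorem it is enough to show that they are dense.

Fix a network $F_0$ and $\delta\in(0,1)$. It suffices to find, along a subsequence, continuous functions $F_n$ with
$$\|F_n-F_0\|\le2\delta,\qquad\pi_n(F_n)\to1.\tag{5}$$
Along some subsequence either $q/\Delta\to\infty$ or $q=O(\Delta)$. The next two subsections treat these cases. Both use the vectors
$$v_j=(1,\tau_j,0,\dots,0),\qquad j=1,\dots,K,$$
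where $\tau_j\in(0,1)$ are linearly independent over the rationals. The integer $K$ does not depend on $n$.

### 3.2. Wide Networks

Suppose $q/\Delta\to\infty$. I split a bounded function into a part with high peaks, which the sieve can fit, and a remainder that is nearly orthogonal to the sieve. The split comes from a Riesz product (see Zygmund, 1959). A related instability is known for thresholded Fourier series (Temlyakov, 1998).

Let $B'$ be concentric with $B$ and have half its radius. Take a smooth $\zeta$ supported in $B$, with $0\le\zeta\le1$ and $\zeta=1$ on $B'$. Let $c_\zeta$ be the absolute sum of its Fourier coefficients on $[-\pi,\pi]^d$. For $K\ge3$, put $N=\Delta/(18c_\zeta\sqrt K)$ and define $A$ and $R$ by
$$A=\frac1{\sqrt K}\sum_{j=1}^K\cos(Nv_j\cdot x),\qquad A+R=\operatorname{Im}\prod_{j=1}^K\Big(1+\frac i{\sqrt K}\cos(Nv_j\cdot x)\Big).$$
Set
$$h_n=F_0+\delta\zeta A,\qquad F_n=h_n+\delta\zeta R.$$
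The product has modulus at most $(1+1/K)^{K/2}<2$, so $\|F_n-F_0\|\le2\delta$.

*Step 1: there are $g_n\in T_n$ with $\|g_n-h_n\|\to0$.* Truncating the Fourier series of $\zeta$ approximates $\zeta A$ to any fixed accuracy by a fixed number of cosines. Their amplitudes sum to at most $c_\zeta\sqrt K$. For large $N$, their frequencies have $\ell_1$ norm at most $3N$.

Apply Lemma 2 to each cosine. The resulting network has outer sum at most $9c_\zeta\sqrt KN=\Delta/2$. It has $O(\Delta)=o(q)$ neurons and inner sum $O(\Delta^2)=o(q\Delta)$. This leaves room for $F_0$, and the accuracy was arbitrary.

*Step 2: the remainder is nearly orthogonal to the sieve.* Expanding the product gives
$$R=\sum_\sigma c_\sigma e^{iN\xi_\sigma\cdot x},\qquad\xi_\sigma=\sum_j\sigma_jv_j,\qquad|c_\sigma|\le K^{-3/2}.$$
The sum runs over $\sigma\in\{-1,0,1\}^K$ with an odd number, at least three, of nonzero entries. The first coordinate of $\xi_\sigma$ is an odd integer. If $\xi_{\sigma'}=c\,\xi_\sigma$, then $c$ is rational, and the second coordinate forces $\sigma'=c\sigma$. So each line through the origin contains at most two of these frequencies. Let $2\alpha>0$ be the smallest angle between distinct lines $\mathbb R\xi_\sigma$.

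Let $\omega$ be smooth and supported in $B$, and let $\Pi$ be a half-space. Two integrations by parts in $x_1$ give, uniformly in $\Pi$,
$$\Big|\int_\Pi\omega e^{iN\xi_\sigma\cdot x}dx\Big|\le\frac{\|\omega\|}N+O(N^{-2}).$$
Suppose $\mathbb R\xi_\sigma$ makes an angle of at least $\alpha$ with the normal of $\Pi$. Then $\xi_\sigma$ has a component of length at least $\sin\alpha$ parallel to $\partial\Pi$. Integrating by parts twice in that direction produces no boundary term, so the integral is $O(N^{-2})$. The same holds for $\Pi=\mathbb R^d$.

At most one line fails the angle condition. Hence
$$\sup_\Pi\Big|\int_\Pi\omega R\,dx\Big|\le\frac{2\|\omega\|}{K^{3/2}N}+O(N^{-2}).$$
By (1), $|\int\omega Rg\,dx|\le36c_\zeta\|\omega\|/K+o(1)$ uniformly over $g\in T_n$.

Choose $M'\ge\max(M,1)$ that bounds $|Y|$ and $\|g_n\|$ for all $n$. Take $\omega=\zeta p_0$, where $p_0$ is a mollification of $p$ with $M'(\sqrt K+2)\int_B|p-p_0|\le1/K$. Since $|R|\le\sqrt K+2$,
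$$\sup_{g\in T_n,\ \|g\|_B\le M'}\Big|\int\zeta Rg\,d\mu\Big|\le\frac{C_0}K+o(1).\tag{6}$$
The constant $C_0=36c_\zeta\sup p+1$ does not depend on $K$.

*Step 3: no minimizer is bounded by $M$ on $B$.* Suppose $\|\hat F\|_B\le M$ and put $\tilde F=\hat F^{M'}$, which equals $\hat F$ on $B$. Expanding squares,
$$\|\tilde F-h_n\|_2^2=\|\tilde F-F_n\|_2^2-\|g_n-F_n\|_2^2+\|g_n-h_n\|_2^2+2\delta\int\zeta R(\hat F-g_n)\,d\mu.$$
By Lemma 1(b), Step 1, and (6), this is at most $4C_0/K+o_P(1)$.

On the other hand,
$$\|\tilde F-h_n\|_2^2\ge\inf p\cdot\operatorname{vol}\{x\in B':\delta|A(x)|>M+\|F_0\|+1\}.\tag{7}$$
Let $x$ be uniform on $B'$. No nontrivial integer combination of the $v_j$ vanishes. By the Riemann–Lebesgue lemma, the phases $Nv_j\cdot x$ modulo $2\pi$ converge in law to independent uniform variables as $N\to\infty$. As $K\to\infty$, the resulting limit law of $A$ tends to a centered normal with variance $1/2$.

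Thus the lower limit of the right side of (7) is at least some $c_1>0$, the same for all large $K$. Fix such a $K$ with $4C_0/K<c_1$. The two bounds then conflict with probability tending to one, which proves (5).

### 3.3. Narrow Networks

Suppose $q=O(\Delta)$. Here I use thin, low ridges that add up to a peak where they cross. The target has the peak cut off, and the network has too few neurons to remove it.

Let $B$ have center $x_0$ and radius $r$. Choose $b>0$ with $f(b)-f(-b)\ge1/2$, and put
$$\phi(s)=\frac{f(s+b)-f(s-b)}{f(b)-f(-b)}.$$
Then $0\le\phi\le2$, $\phi(0)=1$, and $\phi$ vanishes at infinity. Let $H=M+\|F_0\|+1$, take $K\ge3H/\delta$, and set
$$G(x)=\frac HK\sum_{j=1}^K\phi(v_j\cdot x).$$
When $|(x_1,x_2)|$ is large, all but at most one of the $|v_j\cdot x|$ are large. So $G\le\delta$ outside some cylinder $\{|(x_1,x_2)|\le C\}$.

Put $\lambda=q\Delta^{1/2}$, $m=q\Delta^{3/4}$, $t=q\Delta$, and
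$$g_n=F_0+G(\lambda(x-x_0)),\qquad F_n=F_0+\min\{G(\lambda(x-x_0)),\delta\}.$$
The network $g_n$ has fixed width, fixed outer sum, and inner sum $O(\lambda)=o(q\Delta)$. So $g_n\in T_n$ for large $n$. Also $\|F_n-F_0\|\le\delta$ and $\|g_n-F_n\|_2^2=O(\lambda^{-2})$.

Work on the event of Lemma 1(a), with a fixed truncation level exceeding $M$, $|Y|$, and $\|g_n\|$. Suppose $\|\hat F\|_B\le M$, and apply Lemma 3 to $u(z)=(\hat F-g_n)(x_0+rz)$. Truncation does not alter $\hat F$ on $B$, so
$$I^2\le C(\lambda^{-2}+qS/n+t^{-4}).$$
Since $S=O(\log\Delta)$ and $\Delta^4=o(n)$,
$$qmS^{d-1}I^2\le CS^d(\Delta^{-1/4}+\Delta^{15/4}/n+t^{-2})\to0.$$

Let $\kappa$ be a Schwartz probability density whose characteristic function vanishes outside the unit ball, and let $\kappa_m(z)=m^d\kappa(mz)$. Parseval's identity and Lemma 3(a) give
$$\Big|\int\kappa_m\chi u\Big|\le\int_{|\xi|\le m}|U|\to0.\tag{8}$$
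The function $\chi(z)g_n(x_0+rz)$ has Lipschitz constant $O(\lambda+\sqrt S)=o(m)$. Its integral against $\kappa_m$ therefore tends to $F_0(x_0)+H\ge M+1$. But $|\chi(z)\hat F(x_0+rz)|\le M+\Delta e^{-S}$ for all $z$. This contradicts (8) for large $n$, which proves (5) and the theorem. □

## 4. CONDITIONS FOR UNIFORM CONSISTENCY

### 4.1. One Input

The assumption $d\ge2$ cannot be dropped from Theorem 1. Choose $z_n\ge1$ with $f(-z_n)+1-f(z_n)\le n^{-2}$. For the logistic function one can take $z_n=O(\log n)$.

**Theorem 2.** *Let $d=1$, let the design be regular, and let $E(e^2\mid X)$ be bounded away from zero. Assume (2) and $q_n\ge n^4z_n$. Then for every continuous $F$, $\|\hat F_n-F\|\to0$ in probability, uniformly over minimizers.*

*Proof.* I compare the network with total variation regression, whose optimality conditions are well known (Mammen and van de Geer, 1997). Order the sample so that $x^1<\dots<x^n$, and fix $M$ with $|Y|+2\le M$. Let $h\in\mathbb R^n$ be the Euclidean projection of $(y^j)$ onto $\{v:\sum|v_{j+1}-v_j|\le\Delta\}$. Truncation shows that $|h_j|\le M$. The residuals $r_j=y^j-h_j$ sum to zero. Put
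$$\Gamma(x)=\frac1n\sum_{x^j>x}r_j,\qquad\lambda=\max|\Gamma|.$$
The projection maximizes $v\mapsto n^{-1}\sum r_jv_j$ over the constraint set. Summation by parts then gives $n^{-1}\sum r_jh_j=\lambda\Delta$.

*Step 1: networks can match $h$.* Regard $h$ as a step function with jumps $c_j$ at the midpoints $s_j$ between observations. It is a combination of a constant and at most $2n$ half-line indicators, with absolute coefficient sum at most $\Delta$. This is clear for large $n$ if $\sum|c_j|\le4M$. Otherwise the positive and the negative jumps each total at least $M$ in size. We can then choose $\theta_j\in[0,1]$ with $-\sum\theta_jc_j=h_1$ and write
$$h=\sum_jc_j\big((1-\theta_j)1\{x>s_j\}-\theta_j1\{x<s_j\}\big).$$

With probability tending to one, all spacings exceed $n^{-3}$. Replace the indicators by $f(\pm2n^3z_n(x-s_j))$. The inner sum is at most $8n^4z_n\le q\Delta$, and the fitted values change by at most $\Delta n^{-2}$. So for large $n$ every minimizer $g$ satisfies $Q_n(g)\le Q_n(h)+1/n$. Since $n^{-1}\sum r_jg(x^j)=\int_0^1\Gamma g'$ and $\int_0^1|g'|\le\Delta$, expanding the square gives
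$$\frac1n\sum_j(g(x^j)-h_j)^2+2\int_0^1(\lambda|g'|-\Gamma g')\le\frac1n.\tag{9}$$

*Step 2: $\lambda\ge cn^{-3/4}$ with probability tending to one.* Let $k=\lfloor\sqrt n\rfloor$. Form $J=\lfloor n/(2k)\rfloor$ disjoint pairs of adjacent blocks of $k$ observations. Let $D_i(v)$ be the difference between the two block sums of $v$ in pair $i$. Then $\sum_i|D_i(h)|\le k\Delta$ and $|D_i(r)|\le4n\lambda$.

Given the design, the $D_i(y)$ are independent with variances of order $k$. By the Berry–Esseen theorem, each exceeds $c\sqrt k$ in absolute value with probability at least $1/2$, whatever its mean. So, with probability tending to one,
$$c'n^{3/4}\le\sum_i|D_i(y)|\le k\Delta+4nJ\lambda.$$
The claim follows because $k\Delta=o(n^{3/4})$.

*Step 3: there are no spikes.* Fix $\epsilon\in(0,1)$. Choose $\rho\le1/2$ so that $F$ changes by at most $\epsilon$ over distances up to $\rho$. By Lemma 1(b) and denseness, $\|g^M-F\|_2\to0$ in probability. With probability tending to one, therefore, no minimizer satisfies $g\ge F+2\epsilon$ on an interval of length $\rho$.

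Suppose $g(x_0)\ge F(x_0)+4\epsilon$. Let $\underline g(x)$ be the minimum of $g$ between $x_0$ and $x$, and put
$$\psi=\min\{\epsilon,(\underline g-F(x_0)-3\epsilon)_+\}.$$
Then $\psi(x_0)=\epsilon$, $\psi$ vanishes at distances of at least $\rho$ from $x_0$, and $g\ge F+2\epsilon$ wherever $\psi>0$. Almost everywhere, $\psi'$ equals $0$ or $g'$. The integrand in (9) is nonnegative, so
$$\frac1n\sum_jr_j\psi(x^j)=\int_0^1\Gamma\psi'\ge\lambda\epsilon-\frac1{2n}.$$

Where $\psi>0$ we have $r_j\le(e^j-\epsilon)+(g(x^j)-h_j-\epsilon)$. The upper level sets of $\psi$ are intervals, and $\epsilon(a-\epsilon)_+\le a^2$. Using (9) again,
$$\frac1n\sum_jr_j\psi(x^j)\le\frac\epsilon n\max_{i\le l}\Big(\sum_{j=i}^l(e^j-\epsilon)\Big)_++\frac1n.$$
Hoeffding's lemma gives $E(\exp\{\theta(e-\epsilon)\}\mid X)\le1$ for some $\theta>0$. By a union bound, the maximum is $O_P(\log n)$. Hence $\lambda=O_P(\log n/n)$, contrary to Step 2. Downward deviations are handled in the same way. □

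Theorems 1 and 2 give a dichotomy.

**Corollary.** *Let the design be regular, let $E(e^2\mid X)$ be bounded away from zero, and let $f$ be any Lipschitz squashing function. Some sieve satisfying (2) makes least squares sup norm consistent for all continuous $F$ if and only if $d=1$.*

### 4.2. A Restricted Sieve

One extra constraint gives the conclusion needed in Norets (2012). The convergence is almost sure, and neither a design density nor an upper limit on growth is required. The truncation step below is in the spirit of Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026a). Let
$$\mathcal H_L=\{g\in C(\mathcal X):\|g\|\le L,\ [g]\le L\}.$$

**Theorem 3.** *Let $d$ and $\mu$ be arbitrary, and let $q_n,\Delta_n\to\infty$. There is a sequence $L_n\to\infty$, depending only on $\mu$, $f$, and the sieve, with the following property. For every continuous $F$ and every bounded error, all minimizers of $Q_n$ over $T_n\cap\mathcal H_{L_n}$ converge to $F$ uniformly on $\mathcal X$, almost surely.*

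*Proof.* The set $\mathcal H_L$ is compact and convex, and $\mu$ has full support on $\mathcal X$. So $F$ has a unique $L^2(\mu)$ projection $F_L$ onto $\mathcal H_L$.

Take $h\in\mathcal H_L$ and put $a=\|h-F\|$. Truncating $F_L$ pointwise to $[h-a,h+a]$ keeps it in $\mathcal H_L$ and moves it no farther from $F$ at any point. By uniqueness it is unchanged. Thus
$$\|F_L-F\|\le2\inf_{h\in\mathcal H_L}\|h-F\|\to0\quad\text{as }L\to\infty.\tag{10}$$
By compactness there is also $\gamma_L>0$ such that $u\in\mathcal H_{2L}$ and $\|u\|_2^2\le\gamma_L$ imply $\|u\|\le1/L$.

The networks lying in $\mathcal H_L$ are dense in it. To see this, extend $h\in\mathcal H_L$ to $\mathbb R^d$ with the same bounds, mollify it, and multiply by a factor slightly below one. The result is a $C^1$ limit of trigonometric polynomials on the cube, and Lemma 2 applies.

Choose $n_1<n_2<\cdots$ so that two properties hold for $n\ge n_L$.

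1. The set $T_n\cap\mathcal H_L$ is a $\gamma_L/(8L)$-net of $\mathcal H_L$.
2. Whenever $|Y|\le L$, we have $P(\sup_{\mathcal H_L}|Q_n-EQ_n|>\gamma_L/4)\le n^{-2}$.

The first follows from denseness and compactness. The second follows from Hoeffding's inequality on a finite net. Put $L_n=L$ for $n_L\le n<n_{L+1}$.

By the Borel–Cantelli lemma, almost surely for all large $n$, every minimizer $g$ satisfies
$$\|g-F\|_2^2\le\|F_L-F\|_2^2+\gamma_L,\qquad L=L_n.$$
Convexity gives $\|g-F_L\|_2^2\le\gamma_L$, so $\|g-F_L\|\le1/L$. Now apply (10). □

### 4.3. Smooth Functions

The estimator can instead be kept as it is, at the cost of assuming smoothness. Let $C^s$ be the Hölder space of order $s$ on the cube.

**Theorem 4.** *Let $d\ge2$, let the design be regular, and let $f$ be logistic.*

*(a) Let $F\in C^s$ with $s>(d+1)/2$. Put*
$$N=\lceil n^{1/(2s+d+2)}\rceil,\quad J=\lceil\log^2N\rceil,\quad q_n=N^dJ^{d+1},\quad\Delta_n=NJ.$$
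*Then (2) and (3) hold. For every compact $D\subset(0,1)^d$ and some $c=c(d)$, uniformly over minimizers,*
$$\|\hat F_n-F\|_D=O_P\big(N^{(d+1)/2-s}\log^cn\big).$$

*(b) Let $q_n,\Delta_n\to\infty$ with $q_n\ge\Delta_n^{d-1}$ and $q_n^2\Delta_n^3\log^{d+1}(q_n\Delta_n)=o(n)$. Every sieve in (a) qualifies. For each $0<s<d/2$ and $x_0\in(0,1)^d$, there is $F\in C^s$ such that, for all $M$,*
$$\limsup_{n\to\infty}P\big(\text{every minimizer has }|\hat F_n(x_0)|>M\big)=1.$$

*Proof.* Combine Lemma 1(a), at level $\Delta$, with Lemma 3(b). For large $n$, with probability at least $1-2/t$, all $g\in T_n$ satisfy
$$\|\hat F_n-g\|_D\le C(q\Delta\log^dt)^{1/2}\Big(\|g-F\|_2+\Delta\sqrt{q\log t/n}+\Delta t^{-2}\Big)+C/t.\tag{11}$$

(a) By (11) with $t=n$, it suffices to find $g\in T_n$ with $\|g-F\|=O(N^{-s})$. Extend $F$ to a $2\pi$-periodic $C^s$ function. A de la Vallée Poussin mean $\sum_{|\xi|_\infty\le N}c_\xi e^{i\xi\cdot x}$ approximates it within $CN^{-s}$. Since $s>d/2$, we have $\sum|c_\xi|\le C$.

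Write $\xi=\theta Nv$, with $\theta\in[0,1]$ and $|v|_\infty=1$. Divide the surface $\{|v|_\infty=1\}$ into $O(N^{d-1})$ cubes of side $1/N$. On each cube, interpolate $v\mapsto e^{i\theta Nv\cdot x}$ at a tensor grid with $J$ Chebyshev nodes per coordinate. The interpolation coefficients have absolute sum $O(\log^{d-1}J)$, and the error is $O(\log^{d-1}J/J!)$. Only $O((NJ)^{d-1})$ directions $v$ remain.

The function $\beta(z)=f(z+1)-f(z-1)$ has transform $\hat\beta(\theta)=2\pi\sin\theta/\sinh(\pi\theta)$, which is bounded away from zero on $[0,1]$. Poisson summation and the exponential decay of $\beta$ and $\hat\beta$ give, for $|z|\le dN$,
$$e^{i\theta z}=\frac1{J\hat\beta(\theta)}\sum_{|j|\le2dNJ}e^{i\theta j/J}\beta(z-j/J)+O(e^{-J}+e^{-N}).$$
The neurons in this sum do not depend on $\theta$. Substitute $z=Nv\cdot x$ and take real parts. The network has $O(N^dJ^d)$ neurons, each with inner weights $O(N)$, and outer sum $O(N\log^{d-1}J)$. It lies in $T_n$ for large $n$, and its error is $O(N^{-s})$.

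(b) Let $\phi$ be a finite difference of $f$ of order $d+1$, shifted and scaled so that $\phi(0)=1$. It is a Schwartz function whose moments of order below $d$ vanish. Fix $\epsilon\in(0,1/4)$ with $s+4\epsilon<d/2$, and put
$$t=q\Delta,\qquad\lambda=t^{1/(d-\epsilon)},\qquad K=\lceil\lambda^{d-1-2\epsilon}\rceil,\qquad r=\lambda^{-2\epsilon}.$$
Then $K\lambda=o(t)$. Also $K=o(q)$, because $q\ge t^{(d-1)/d}$.

With independent standard normal vectors $v_j$, define
$$G(x)=\frac1K\sum_{j=1}^K\phi(\lambda v_j\cdot(x-x_0)),\qquad G^\circ(x)=\big(1-\zeta((x-x_0)/r)\big)G(x).$$
Here $\zeta$ is smooth, takes values in $[0,1]$, vanishes outside the unit ball, and equals 1 on the ball of radius $1/2$.

Put $\rho=\lambda|x-x_0|$. For a multi-index $\alpha$ of order $k$, the quantity $\lambda^{-k}\partial^\alpha G(x)$ is an average of $K$ independent copies of $V=v^\alpha\phi^{(k)}(\lambda v\cdot(x-x_0))$. Conditioning on the component of $v$ along $x-x_0$ gives
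$$E|V|^l\le C_l(1+\rho)^{-1}\quad(l\ge1),\qquad|EV|\le C(1+\rho)^{-d}.$$
For the second bound, write $EV=\rho^{-1}\int\phi^{(k)}(y)W(y/\rho)\,dy$, where $W$ is a polynomial times the normal density. Then expand $W$ at zero and use the vanishing moments. It follows that
$$E\|G-G^\circ\|_2^2\le C\big(\lambda^{-d}+r^{d-1}/(K\lambda)\big)\le C\lambda^{-\epsilon}/t.$$

Fix $l\ge d/\epsilon$. For $|x-x_0|\ge r/2$, Rosenthal's inequality gives
$$\big(E|\lambda^{-k}\partial^\alpha G|^l\big)^{1/l}\le C\big(\rho^{-d}+(K\rho)^{-1/2}+K^{-1+1/l}\big)\le C\lambda^{-d/2+3\epsilon}.$$
Since $r^{-1}\le\lambda$, Markov's inequality yields a realization with
$$\sum_j|v_j|\le CK,\qquad\|G-G^\circ\|_2^2\le C\lambda^{-\epsilon}/t,\qquad\|G^\circ\|_{W^{k,l}}\le C\lambda^{k-d/2+3\epsilon}\quad(k\le d+1).$$
Sobolev embedding on cubes of side $1/\lambda$, followed by interpolation, gives $\|G^\circ\|_{C^s}\le C\lambda^{s-d/2+4\epsilon}\to0$.

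Given a network $F_0$ and a number $M$, let $H=M+\|F_0\|+1$. Put $F_n=F_0+HG^\circ$ and $g_n=F_0+HG$. Then $F_n\to F_0$ in $C^s$, and $g_n\in T_n$ for large $n$. By (11), with data generated from $F_n$, all minimizers satisfy $\hat F_n(x_0)\to F_0(x_0)+H>M$ in probability. The category argument of Section 3.1, applied to the closure of the networks in $C^s$, completes the proof. □

To sum up, with two or more inputs the weight bounds in White's sieve do not secure uniform convergence for all continuous functions, while a slowly growing Hölder bound on the fit does. Theorem 1 does not show that any particular value function is badly approximated, and it does not cover deeper networks. Two cases remain open. One is $d=1$ under the width restriction (3), which the networks of Theorem 2 violate. The other is the range $d/2\le s\le(d+1)/2$ in Theorem 4.

## REFERENCES

Barron, A. (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning* 14:115–133.

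Chen, X. (2007). Large sample sieve estimation of semi-nonparametric models. In: Heckman, J., Leamer, E., eds. *Handbook of Econometrics*, Vol. 6B. Amsterdam: Elsevier.

Chen, X., White, H. (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. *IEEE Transactions on Information Theory* 45:682–691.

Ding, Y., Li, R., Liu, J., Xue, L. (2026). Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599.

Eldan, R., Shamir, O. (2016). The power of depth for feedforward neural networks. *Proceedings of Machine Learning Research* 49:907–940.

Hornik, K., Stinchcombe, M., White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks* 2:359–366.

Imaizumi, M. (2023). Sup-norm convergence of deep neural network estimator for nonparametric regression by adversarial training. arXiv:2307.04042.

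Mammen, E., van de Geer, S. (1997). Locally adaptive regression splines. *Annals of Statistics* 25:387–413.

Norets, A. (2012). Estimation of dynamic discrete choice models using artificial neural network approximations. *Econometric Reviews* 31:84–106.

Peng, J. (2026a). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

Peng, J. (2026b). On optimality of adversarial training for shallow ReLU networks in regression. arXiv:2612.32116.

Schmidt-Hieber, J., Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30:1845–1877.

Temlyakov, V. (1998). Greedy algorithm and m-term trigonometric approximation. *Constructive Approximation* 14:569–587.

White, H. (1990). Connectionist nonparametric regression: multilayer feedforward networks can learn arbitrary mappings. *Neural Networks* 3:535–549.

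Zygmund, A. (1959). *Trigonometric Series*. 2nd ed. Cambridge: Cambridge University Press.
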